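# A SECOND-MOMENT PROOF OF THE EFFICIENCY OF SIMULATION VIA COUPLING

Claude

*Autonomous unpublished manuscript*

Glynn and Wong estimate transient expectations of a Markov process by coupling it to a stationary version. They deduce the advantage over naive simulation from quasi-stationary limits and a central limit theorem. We recover their conclusions, under their cost model and second-moment hypotheses, by elementary covariance calculations. For a terminal cost with finite, nondegenerate variances, the advantage needs no quasi-stationary hypothesis. For a cumulative cost with finite stationary variance, the central limit theorem is unnecessary if the stationary version is started independently. The exact exponential rate stays conditional in general. We prove it for independently coupled finite irreducible continuous-time chains with nonconstant cost, and show that it can fail on a countable state space.

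## 1. INTRODUCTION

When the stationary distribution of a Markov process is known, a transient expectation can be estimated by simulating only its departure from the stationary value. Glynn and Wong [7] do this by running the process beside a stationary version and stopping when the two coincide. Their main result is that this estimator is unbiased and, over long horizons, far more efficient than the naive one. Efficiency is measured by the product of variance and expected work. For a cost incurred at time $t$, this product decays exponentially instead of growing linearly. For a cost accumulated over $[0,t]$, it converges instead of growing quadratically.

The result is not set out as a formal theorem in [7]. It is derived in Section 3 of that paper from six properties, which are assumed as typical behavior:

1. convergence of the variance of the cost at time $t$;
2. an asymptotically exponential tail for the coupling time;
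3. a limit law for the cost difference, given that coupling has not occurred;
4. uniform integrability of the squared cumulative difference;
5. a central limit theorem (CLT) for the cumulative cost;
6. uniform integrability of the squares in that CLT.

Our proof is simpler in that it does without most of these inputs. The Cauchy–Schwarz inequality gives the terminal-cost advantage with none of them. Properties 2 and 3 serve only to identify the exact rate, and we replace them by one second-moment condition that is also necessary. When the stationary version is started independently, as in Examples 4–6 of [7], and the stationary cost has finite variance, a one-line covariance identity replaces Properties 5 and 6. Otherwise we keep the variance growth that those two properties supply, and that step is no simpler than in [7].

We know of no other proof of this comparison, but there is closely related work. Wong, Glynn, and Iglehart [12] adapt the method to an unknown stationary distribution. Coupled processes serve as control variates in Goodman and Lin [8] and in Monmarché, Spacek, and Stoltz [11]. They give unbiased steady-state estimators in Glynn and Rhee [5] and in Jacob, O'Leary, and Atchadé [9]. Closest in technique are [9] and Douc, Jacob, Lee, and Vats [4], which bound coupled differences using higher moments of the cost and tail conditions on the coupling time. Individual ideas are credited where they are used.

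Section 2 defines the estimator and proves that it is unbiased. Section 3 states and proves the efficiency comparison, which completes the proof of the main result. Section 4 goes beyond [7] by verifying all the hypotheses for finite chains and giving the counterexample. The further constructions in Sections 4–6 of [7] are not treated.

## 2. THE BASIC IDENTITY

Let $X=\{X(t):t\ge0\}$ be a Markov process on $S$, let $f:S\to\mathbb R$ be measurable, and let $G$ be a finite measure on $[0,\infty)$. All processes are taken to be jointly measurable. The quantity to be estimated is $\alpha=EY$, where

$$Y=\int_{[0,\infty)}f(X(s))\,G(ds).$$

The naive estimator averages independent copies of $Y$.

**Example 1:** If $G$ is the unit mass at $t$, then $Y=f(X(t))$ is a terminal cost.

**Example 2:** If $G$ is Lebesgue measure on $[0,t]$, then $Y$ is a cumulative cost.

**Example 3:** If $G(ds)=e^{-\gamma s}ds$ with $\gamma>0$, then $Y$ is a discounted cost.

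The standing assumptions are those of [7].

**A1.** $E\int|f(X(s))|\,G(ds)<\infty$.

**A2.** There is a stationary distribution $\pi$ for which $f$ is integrable, and $\nu=\int f\,d\pi$ is known.

**A3.** A pair of processes $(X',X^*)$ can be generated with the following properties:

1. $X'(s)$ and $X(s)$ have the same law for each $s$;
2. $X^*$ is a stationary version of $X$ with marginal law $\pi$;
3. $X'$ and $X^*$ agree on $[T,\infty)$ for some finite random time $T$.

Put $\Delta(s)=f(X'(s))-f(X^*(s))$ and $\beta=\nu\,G([0,\infty))$. The coupling-based estimator averages independent copies of

$$Y_1=\beta+\int_{[0,T)}\Delta(s)\,G(ds).$$

**Proposition 1:** *Under A1–A3, $EY_1=\alpha$.*

**Proof:** Define $Y'$ and $Y^*$ like $Y$, with $X'$ and $X^*$ in place of $X$. By Fubini's theorem they are integrable, with means $\alpha$ and $\beta$. Since $\Delta$ vanishes on $[T,\infty)$,

$$Y_1=\beta+Y'-Y^*, \tag{2.1}$$

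and we take expectations. ∎

Only the paths before $T$ enter $Y_1$. This settles Example 3, where $Y$ involves an infinite path and $Y_1$ a finite one. The control-variate form (2.1) occurs in Section 6 of [7], for processes that do not couple. We base the whole analysis on it.

## 3. EFFICIENCY OF THE COUPLING-BASED ESTIMATOR

Fix the coupling and consider Examples 1 and 2, with A1 holding for every horizon $t$. Let $\tau(t)$ and $\tau_1(t)$ be the computer times needed for one copy of $Y(t)$ and of $Y_1(t)$. Set

$$\sigma^2(t)=E\tau(t)\operatorname{var}Y(t),\qquad \sigma_1^2(t)=E\tau_1(t)\operatorname{var}Y_1(t).$$

These products are the usual measures of asymptotic error for a given computer budget (see Glynn and Whitt [6]). We assume that they are finite, and we use the cost model of [7].

**A4.** For each $t$, the variances and expected times above are finite. As $t\to\infty$, $E\tau(t)\sim ct$ and $E\tau_1(t)\to c_1$, where $0<c,c_1<\infty$.

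Write $\|U\|=(EU^2)^{1/2}$ and

$$v=\operatorname{var}f(X^*(0)),\qquad Z(t)=\int_0^t\Delta(s)\,ds,\qquad Z=\int_0^T\Delta(s)\,ds.$$

We say that the coupling has an *independent start* if $X'=X$ and $X^*(0)$ is independent of $X$. The later evolution of $X^*$ may depend on $X$.

**Theorem 1:** *Assume A1–A4, and let $t\to\infty$.*

*(a) In Example 1, suppose that $0<v<\infty$. Then $\sigma_1^2(t)/\sigma^2(t)=O(1/t)$. If $\operatorname{var}Y(t)\to v$, then*

$$\sigma^2(t)\sim cvt,\qquad \sigma_1^2(t)\to0. \tag{3.1}$$

*For $d_1,\lambda>0$, the rate $\sigma_1^2(t)\sim c_1d_1e^{-\lambda t}$ holds if and only if*

$$E\Delta(t)^2\sim d_1e^{-\lambda t}, \tag{3.2}$$

*and in that case (3.1) holds as well.*

*(b) In Example 2, suppose that $\|Z(t)-Z\|\to0$. Then $\sigma_1^2(t)\to c_1\operatorname{var}Z$. Also, $\sigma^2(t)/t^2\to cd^2$ whenever*

$$t^{-1}\operatorname{var}Y(t)\to d^2. \tag{3.3}$$

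*If the coupling has an independent start and $v<\infty$, then (3.3) holds automatically, with*

$$d^2=-2\operatorname{cov}\big(f(X^*(0)),Z\big). \tag{3.4}$$

*In that case $d^2>0$ forces $\operatorname{var}Z>0$.*

**Proof:** Adding a constant to $f$ changes neither $\Delta$ nor any variance. We may therefore take $\nu=0$, so that (2.1) reads

$$Y'=Y^*+Y_1,\qquad EY^*=0.$$

*Example 1 (continued):* Here $Y_1=\Delta(t)$ vanishes off $\{T>t\}$. By the Cauchy–Schwarz inequality,

$$|E(UY_1)|\le\|U\,I(T>t)\|\,\|Y_1\|$$

for any square-integrable $U$. The choice $U=1$ gives

$$P(T\le t)\,E\Delta(t)^2\le\operatorname{var}Y_1(t)\le E\Delta(t)^2. \tag{3.5}$$

Next choose $U=Y^*=f(X^*(t))$, and let $\epsilon(t)=\|Y^*I(T>t)\|$. For every $K>0$,

$$\epsilon(t)^2\le K^2P(T>t)+\int_{|f|>K}f^2\,d\pi,$$

so $\epsilon(t)\to0$. Using (3.5) and $v>0$, we obtain

$$2|E(Y^*Y_1)|\le\epsilon(t)\,(1+\|Y_1\|^2)=o(v+\operatorname{var}Y_1).$$

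By A3.1, $\operatorname{var}Y=\operatorname{var}Y'=v+\operatorname{var}Y_1+2E(Y^*Y_1)$. Hence

$$\operatorname{var}Y(t)\sim v+\operatorname{var}Y_1(t). \tag{3.6}$$

Thus $\limsup\operatorname{var}Y_1(t)/\operatorname{var}Y(t)\le1$, and $\operatorname{var}Y(t)\to v$ if and only if $\operatorname{var}Y_1(t)\to0$. Moreover, $\operatorname{var}Y_1(t)=(1+o(1))E\Delta(t)^2$ by (3.5). Multiplying by the expected times in A4 gives every assertion of (a).

*Example 2 (continued):* Now $Y_1(t)=Z(t)\to Z$ in mean square, so $\operatorname{var}Y_1(t)\to\operatorname{var}Z<\infty$. The first two assertions follow from A4.

Suppose that the start is independent and $v<\infty$. Put $W=f(X^*(0))$ and $r(s)=E[Wf(X^*(s))]$, so that $|r|\le v$. Since $W$ has mean zero and is independent of $Y(u)$,

$$\int_0^ur(s)\,ds=E[WY^*(u)]=-E[WZ(u)]\to-E[WZ]\qquad(u\to\infty). \tag{3.7}$$

Stationarity then gives

$$\frac{\operatorname{var}Y^*(t)}{t}=\frac2t\int_0^t\!\int_0^ur(s)\,ds\,du\to-2E[WZ].$$

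The standard deviations of $Y(t)$ and $Y^*(t)$ differ by at most $\|Z(t)\|=O(1)$. So $t^{-1}\operatorname{var}Y(t)$ has the same limit, which proves (3.3) and (3.4). If $Z$ is constant, this limit is zero. ∎

It remains to check that the hypotheses used in [7] imply ours. Property 1 is the statement that $\operatorname{var}Y(t)\to v>0$. Because

$$E\Delta(t)^2=P(T>t)\,E[\Delta(t)^2\mid T>t],$$

Properties 2 and 3 give (3.2) once the conditional second moment converges to a positive limit. That convergence is used tacitly in [7], and it is automatic if $f$ is bounded and the limit law is not concentrated at zero. Property 4 gives $\|Z(t)-Z\|\to0$, since $Z(t)=Z$ for $t\ge T$. Properties 5 and 6 give (3.3). Theorem 1 therefore contains all four asymptotic formulas of [7, Section 3].

The hypothesis of (b) also follows from (3.2), by Minkowski's inequality:

$$\|Z-Z(t)\|\le\int_t^\infty\|\Delta(s)\|\,ds\to0. \tag{3.8}$$

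For an independent start with $0<v<\infty$, the single condition (3.2) thus replaces all six properties.

The proof of (3.6) makes no use of the computer times. The terminal-cost ratio $\sigma_1^2(t)/\sigma^2(t)$ therefore still tends to zero if $E\tau_1(t)\to c_1$ is weakened to $E\tau_1(t)=o(t)$. Section 7 of [7] measures work by

$$\tau(t)=t,\qquad\tau_1(t)=2(T\wedge t). \tag{3.9}$$

With this choice, bounded convergence gives $E\tau_1(t)=o(t)$ for every finite $T$, even if $ET=\infty$.

Both steps of the proof have antecedents. The splitting (3.6) is an asymptotic orthogonality of the kind found in the lemma of Brezis and Lieb [1]. Formula (3.4) is a continuous-time relative of the representation in [4, Section 3], where the asymptotic variance is expressed through coupled differences by way of the Poisson equation. A similar link between integrated correlations and transient differences underlies [11].

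## 4. APPLICATION TO CONTINUOUS-TIME CHAINS

Let $X$ be an irreducible positive recurrent continuous-time chain with bounded generator $Q=(q(x,y))$. In the *independent coupling*, $X'=X$, while $X^*$ follows an independent stationary copy until it first meets $X$, at time $T$, and follows $X$ afterward. Wherever $X$ is, $X^*$ jumps from $x$ to $y$ at rate $q(x,y)$, so A3.2 holds. The start is independent, and it is classical that $T<\infty$ almost surely (see Lindvall [10]). Throughout this section, work is measured by (3.9).

**Theorem 2:** *Suppose in addition that $S$ is finite and $f$ is not constant. For the independent coupling and any law of $X(0)$,*

$$\sigma^2(t)\sim vt,\qquad\sigma_1^2(t)\sim2(ET)\,d_1e^{-\lambda t}\qquad\text{in Example 1},$$

$$\sigma^2(t)\sim d^2t^2,\qquad\sigma_1^2(t)\to2(ET)\operatorname{var}Z\qquad\text{in Example 2},$$

*where $v$, $ET$, $d_1$, $\lambda$, $d^2$, and $\operatorname{var}Z$ are finite and positive.*

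The proof includes a finite-state quasi-stationary limit that goes back to Darroch and Seneta [3]. We derive it by a Doeblin-type averaging argument, as in Champagnat and Villemonais [2]. The irreducibility step is the familiar one for exclusion processes.

**Proof:** Before $T$, the *unordered* pair $\{X(t),X^*(t)\}$ is a Markov chain on the two-element subsets of $S$, killed at rate $k(\{x,y\})=q(x,y)+q(y,x)$.

This chain is irreducible. To pass from $\{x,y\}$ to $\{z,y\}$, take a self-avoiding path of positive rates from $x$ to $z$. If the path avoids $y$, move the particle at $x$ along it. Otherwise, first move the particle at $y$ along the path to $z$, and then move the particle at $x$ to $y$. Any two pairs are linked by at most two such replacements.

Let $M(t)$ be the substochastic transition matrix of the killed chain. By irreducibility, all entries of $M(1)$ lie in $[\delta,1]$ for some $\delta\in(0,1)$. Put $u_t=M(t)\mathbf 1$. For a nonzero vector $h\ge0$, put $R_t(i)=(M(t)h)(i)/u_t(i)$. Then

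$$R_{t+s}(i)=\sum_j\frac{M_{ij}(s)\,u_t(j)}{u_{t+s}(i)}\,R_t(j).$$

The weights sum to one, so the intervals $[\min R_t,\max R_t]$ are nested. For $s=1$, the $j$th weight is at least $\delta u_t(j)/\sum_lu_t(l)$, whatever the value of $i$. Each unit of time therefore multiplies the length of the interval by at most $1-\delta$. Consequently,

$$R_t(i)=m(h)+O\big((1-\delta)^t\big)\quad\text{for some }m(h)\ge\min R_1>0. \tag{4.1}$$

Take $h=k$ and $\lambda=m(k)$. Since $\frac{d}{dt}u_t=-M(t)k$, (4.1) says that

$$\frac{d}{dt}\log u_t(i)=-\lambda+O\big((1-\delta)^t\big).$$

The error is integrable, so $e^{\lambda t}u_t(i)$ has a finite positive limit. Because $P(X(0)\ne X^*(0))>0$, averaging over the initial pair gives $P(T>t)\sim d'e^{-\lambda t}$ with $d'>0$. Hence A4 holds with $c=1$ and $c_1=2ET$.

Now take $h(\{x,y\})=(f(x)-f(y))^2$. Then (4.1) gives (3.2) with $d_1=d'm(h)$. Since $0<v<\infty$ and (3.8) holds, both parts of Theorem 1 apply.

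It remains to show that $d^2>0$. Take $\nu=0$. Applying (3.2) with $X(0)=x$ shows that $|e^{sQ}f(x)|=|E\Delta(s)|\le\|\Delta(s)\|$ decays exponentially. Thus $g=\int_0^\infty e^{sQ}f\,ds$ exists and satisfies $Qg=-f$. By (3.7) and $\pi Q=0$,

$$d^2=2\int_0^\infty r(s)\,ds=2\sum_x\pi(x)f(x)g(x)=\sum_{x\ne y}\pi(x)q(x,y)\,(g(y)-g(x))^2.$$

Since $Qg\ne0$, the function $g$ is not constant, and irreducibility makes the last sum positive. ∎

Positive recurrence alone does not give an exponential rate, even for bounded $f$.

**Example 4:** On $S=\{0,1,2,\dots\}$, let the only transitions have rates $q(0,n)=2^{-n}$ and $q(n,0)=1/n$ for $n\ge1$. The chain is irreducible and positive recurrent, with $\pi(0)=1/3$ and $\pi(n)=n2^{-n}/3$. Take $X(0)=0$, $f(x)=I(x=0)$, and the independent coupling.

We have $\Delta(t)=1$ if the stationary copy stays at $n$ throughout $[0,t]$, while $X$ avoids $n$ and is at $0$ at time $t$. The probability that $X$ visits $n$ by time $t$ is at most $t2^{-n}$. Therefore

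$$E\Delta(t)^2\ge\pi(n)\,e^{-t/n}\big(P(X(t)=0)-t2^{-n}\big).$$

Choose $n=\lceil\sqrt t\,\rceil$. Since $P(X(t)=0)\to1/3$, the right side exceeds $e^{-2\sqrt t}$ for large $t$. Inequality (3.5) does not involve the computer times, and $E\tau_1(t)$ is positive and nondecreasing for $t>0$. It follows that $e^{\lambda t}\sigma_1^2(t)\to\infty$ for every $\lambda>0$. The coupling-based estimator is nevertheless the more efficient one: by the observation following (3.9), $\sigma_1^2(t)/\sigma^2(t)\to0$.
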